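# How Far Is Saliency Diffusion from Submodular? A Sharp Logarithmic Bound for Pruned Dirichlet Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodularity is a standard source of guarantees for choosing the seeds of a diffusion. Liu, Cao, Lin and Shan state that the solution of their Linear Elliptic System with Dirichlet boundary (LESD) is monotone submodular in the seed set for all nonnegative seed scores. However, this fails on a graph with three nodes. This paper determines how much of the statement can be recovered. We allow harmful seeds to be discarded, which preserves the optimum of seed selection, and ask how closely a submodular function can approximate the resulting objective on every seed set. With $m$ candidate seeds on a connected weighted graph, the optimal worst-case factor is $(1+o(1))\ln m$. An explicit sum of diffusions achieves $1+\ln m$, and an explicit undirected graph shows that no submodular function improves the leading constant. A logarithmic lower bound also holds on pixel grids with Gaussian weights, for a prescribed guidance map and polynomially small fidelity and dissipation parameters.

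## 1. Introduction

Many vision methods describe an image by a few representative elements. Existing work selects them in two main ways, by clustering or by diffusion. Jiang and Davis [10] take the first route and choose salient region centers by facility location. Kim et al. [11] take the second and place heat sources of a common temperature so as to maximize total heat. Both objectives are monotone submodular, so greedy selection achieves a $(1-1/e)$-approximation [14].

Liu et al. [12] bring prior knowledge into the diffusion approach. Their LESD contains a guidance map, which also gives each seed its own score. Their Theorem 1 asserts monotonicity and submodularity for arbitrary nonnegative scores, and their greedy guarantee rests on it.

Unfortunately, the assertion is false as stated, because a seed with a low score can absorb the saliency coming from elsewhere. The same effect is known for Markov chain models of consumer choice, where submodularity fails even after harmful elements are removed [15]. Such small counterexamples do not measure the failure. A submodular function might still approximate the objective within a constant factor, and then every guarantee for submodular optimization would survive up to that constant. The general theory of subadditive functions gives only a factor $\tilde O(\sqrt m)$ for $m$ candidates [1].

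### 1.1. Paper Contributions

We find the optimal worst-case factor, including its leading constant.

- We characterize the systems for which the original statement holds. In general, no finite factor is possible unless seeds may be discarded.
- With discarding, we construct a monotone submodular approximation within $1+\ln m$ on every connected graph. The bound holds at each image element and is independent of the weights, the scores and the graph size.
- We construct undirected systems on which every submodular function loses $(1-o(1))\ln m$. On $N$-pixel grids with prescribed guidance and sufficiently small parameters, a loss of $\Omega(\log N)$ already occurs on sets of $O(\log N)$ seeds.

### 1.2. Notations

The image elements form a set $\mathcal V$ of size $N$. The candidate seeds form a subset $\mathcal F$ of size $m\ge1$. Inequalities between functions on $\mathcal V$ are pointwise, $\langle\cdot,\cdot\rangle$ is the standard inner product, and $\mathbf 1$ is the constant function. We write $x^+=\max(x,0)$ and $[Q]=\{1,\dots,Q\}$. A set function is *submodular* if the gain from adding an element never increases as the set grows. All numbered statements are proved in the supplemental materials at the end.

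## 2. Saliency Diffusion with Unequal Seed Scores

This section recalls the system, identifies when it is submodular, and states the main results.

### 2.1. The Discrete System

Consider a connected graph on $\mathcal V$ with symmetric weights $k(p,q)\ge0$. Let $z\ge0$ be the dissipation and $\lambda\ge0$ the fidelity parameter, with $\kappa=z+\lambda>0$. Define
$$(Au)(p)=\sum_q k(p,q)\big(u(p)-u(q)\big)+\kappa u(p).$$
Given a guidance map $g\ge0$, scores $s_v\ge0$ and seeds $\mathcal S\subseteq\mathcal F$, the saliency map $f=f(\cdot;\mathcal S)$ solves
$$Af=\lambda g\ \text{ outside }\mathcal S,\qquad f(v)=s_v\ \text{ for }v\in\mathcal S.\tag{1}$$
This is the discrete equation (3) of [12]. That work takes $s_v=g(v)$ and maximizes
$$L(\mathcal S)=\sum_p f(p;\mathcal S)\qquad\text{subject to }|\mathcal S|\le n.\tag{2}$$

Let $H_{\mathcal S}x$ be the function that equals $x$ on $\mathcal S$ and is annihilated by $A$ elsewhere. With $f_0=f(\cdot;\emptyset)$ and $\sigma_v=s_v-f_0(v)$, we have
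$$f(\cdot;\mathcal S)=f_0+H_{\mathcal S}\sigma.$$
We call $u$ a *supersolution* if $Au\ge0$ everywhere.

### 2.2. When Submodularity Holds

Take the path $1-2-3$ with unit weights, $s=g=(1,0,0)$ and any $\lambda>0$. Solving (1) gives
$$L(\emptyset)=\frac\lambda\kappa,\qquad L(\{2\})=L(\{2,3\})=\frac\lambda{1+\kappa},\qquad L(\{3\})=\frac{\lambda(3+\kappa)}{1+3\kappa+\kappa^2}.$$
Adding node 3 to $\emptyset$ has negative gain, while adding it to $\{2\}$ has zero gain. Thus $L$ is neither monotone nor submodular. Subtracting seed penalties, as in the objective $\hat L$ of [12], does not restore submodularity. The correct condition can be checked with one linear solve.

**Proposition 1.** *The following are equivalent.*

1. *$L$ is monotone.*
2. *Every $f(p;\cdot)$ is monotone submodular.*
3. *The map $f=f(\cdot;\mathcal F)$ satisfies $Af\ge\lambda g$ on $\mathcal F$.*

### 2.3. Pruning and Distortion

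The *distortion* $D(F)$ of a nonnegative set function $F$ is the infimum of all $D\ge1$ for which some submodular $\varphi$ satisfies
$$F(\mathcal S)\le\varphi(\mathcal S)\le D\,F(\mathcal S)\qquad\text{for all }\mathcal S\subseteq\mathcal F.\tag{3}$$
We call $\varphi$ a *surrogate*. We write $D_n(F)$ when (3) is required only for $|\mathcal S|\le n$.

In the example above, any surrogate for $L$ satisfies
$$\lambda/\kappa\le\varphi(\emptyset)+\varphi(\{2,3\})\le\varphi(\{2\})+\varphi(\{3\})\le4D\lambda .$$
So $D(L)\ge1/(4\kappa)$, which is unbounded on three nodes. We therefore allow seeds to be discarded, and define the *pruned* functions
$$\bar f(p;\mathcal S)=\max_{\mathcal U\subseteq\mathcal S}f(p;\mathcal U),\qquad \bar L(\mathcal S)=\max_{\mathcal U\subseteq\mathcal S}L(\mathcal U).$$
Replacing $L$ by $\bar L$ leaves the optimal value of (2) unchanged. The following standard fact from optimal stopping (see [3] for the choice-model version) shows that pruning is a linear program.

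**Lemma 2.** *There is a least supersolution $u_{\mathcal S}$ with $u_{\mathcal S}\ge\sigma$ on $\mathcal S$. It equals $H_{\mathcal U}\sigma$ for every $\mathcal U\subseteq\mathcal S$ maximizing $L$. Moreover, $\bar f(\cdot;\mathcal S)=f_0+u_{\mathcal S}$ and $\bar L(\mathcal S)=\sum_p\bar f(p;\mathcal S)$.*

### 2.4. Theoretical Analysis

Our first theorem restores submodularity up to a logarithmic factor. Let $\Delta=z+\max_{v\in\mathcal F}\sum_qk(v,q)$.

**Theorem 3.** *On every connected graph, the following bounds are achieved by monotone surrogates.*

- *(a) For arbitrary scores, $D(\bar L)\le1+\ln m$, and $D(\bar f(p;\cdot))\le1+\ln m$ for every $p$.*
- *(b) If $s=g$ on $\mathcal F$ and $\lambda>0$, then $D(\bar L)\le1+\ln(1+\Delta/\lambda)$.*
- *(c) For arbitrary scores and $n\ge1$, $D_n(\bar L)\le n$.*

Our second theorem shows that (a) is asymptotically optimal. It covers all submodular surrogates, including those that are not monotone or not efficiently computable.

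**Theorem 4.** *For all integers $Q\ge2$ and $d\ge1$, there is a system with symmetric weights, $s=g$ and at most $2^QQ^d$ candidates such that*
$$D(\bar L)\ \ge\ \Big(1-\frac1{2Q}\Big)\,d\sum_{a=2}^Q\frac1a .$$
*Its size $N$ is polynomial in the number of candidates for fixed $Q$. Any $\lambda,z\ge0$ with $0<\lambda+z\le N^{-6}$ can be prescribed. Consequently, the supremum of $D(\bar L)$ over systems with at most $m$ candidates lies between*
$$\big(1-O(1/\ln\ln m)\big)\ln m\qquad\text{and}\qquad1+\ln m .$$

Surrogates for the functions $\bar f(p;\cdot)$ add up to a surrogate for $\bar L$. Hence the pointwise bound in Theorem 3(a) is asymptotically optimal as well.

## 3. Constructing Surrogates and Extremal Graphs

This section describes the two constructions. We first build a surrogate from a reference map, then choose that map, and finally give the graph on which no surrogate does asymptotically better.

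### 3.1. Layered Diffusion

Fix a supersolution $\psi$, the *reference map*, with $\psi(v)>0$ whenever $\sigma_v>0$. Put $\rho_v=\sigma_v/\psi(v)$ for these candidates and $\rho_v=0$ for the others. Define
$$P(\cdot;\mathcal S)=\int_0^\infty H_{\mathcal S_t}\psi\,dt,\qquad \mathcal S_t=\{v\in\mathcal S:\rho_v>t\}.\tag{4}$$
Each layer diffuses the values of a supersolution, so it is monotone submodular. The sum of the layers dominates $u_{\mathcal S}$. The difficulty is to choose a single $\psi$ for which it does not overshoot much on any $\mathcal S$.

### 3.2. Choosing the Reference Map

Let $\mu\ge0$ be a nonzero weighting of the image elements. We take $\mu=\mathbf 1$ for $\bar L$, and the indicator of $p$ for $\bar f(p;\cdot)$. Set
$$e_v=H_{\{v\}}\mathbf 1,\qquad\psi=\sum_{v\in\mathcal F}\frac{e_v}{\langle\mu,e_v\rangle}.\tag{5}$$
Every candidate contributes one unit of mass to $\psi$, however weakly it is connected to the rest of the graph. This map does not depend on the scores. Algorithm 1 summarizes the construction.

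> **Algorithm 1. Evaluating the surrogate**
>
> **Input:** a system, a weighting $\mu$ and a seed set $\mathcal S$.
>
> 1. Compute $f_0$, $\psi$ and $\rho$, using $m+1$ linear solves once for all seed sets.
> 2. Sort $\mathcal S$ as $v_1,\dots,v_\ell$ by decreasing $\rho$, and put $\rho_{v_{\ell+1}}=0$.
> 3. Compute $P=\sum_{i=1}^{\ell}(\rho_{v_i}-\rho_{v_{i+1}})H_{\{v_1,\dots,v_i\}}\psi$.
> 4. Return $\varphi(\mathcal S)=\langle\mu,f_0+P\rangle$.

Over any family of feasible seed sets, an $\alpha$-approximate maximizer of this surrogate (with $\mu=\mathbf 1$) is an $\alpha/(1+\ln m)$-approximate maximizer of $\bar L$.

### 3.3. The Extremal Graph

Fix $Q\ge2$ and $d\ge1$, and put $K=4Q^2$ and $T=d(Q-1)$. We first define a weighted *skeleton*. It describes a word in $[Q]^d$ that is revealed slowly, by ruling out one letter at a time.

**Nodes.** A node is a pair $(y,B)$, where $y$ is a word over $[Q]$ of length $j<d$ and $\emptyset\ne B\subseteq[Q]$. We identify $(y,[Q])$ with the word $y$, and $(y,\{a\})$ with the word $ya$. The empty word is the root. The level of $(y,B)$ and its associated scale are
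$$t=j(Q-1)+Q-|B|,\qquad b_t=Q^{j+1}/|B|.$$
Both are consistent with the identifications. Let $\mathcal X_t$ be level $t$, for $0\le t\le T$. The number $m_0$ of non-root nodes satisfies $Q^d\le m_0\le2^QQ^d$.

**Edges and guidance.** If $|B|\ge2$, join $(y,B)$ to its *children* $(y,B\setminus\{a\})$, $a\in B$. The edges between levels $t-1$ and $t$ share the total weight $K^{-t}$ equally. Set $g=0$ at the root and $g=b_tK^t$ on level $t\ge1$.

**Expansion.** To obtain a system of the form (1), replace each node $v$ by a *region* of $a_v$ vertices, connected internally by edges of weight 1. Let $M$ be the size of the root region and $N$ the total size. We require
$$M\ge3(N-M)\,m_0K^{T+1},\qquad 0<\kappa\le N^{-6}.\tag{6}$$
The edges between two regions have total weight $\tau=\kappa M$ times the corresponding skeleton weight. The map $g$ is constant on regions, and $s=g$. Dividing $g$ by its maximum changes none of the ratios below.

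Choose one representative in each region and identify it with the skeleton node. The candidates must include all non-root representatives.

For $x\in[Q]^d$, let $\mathcal W^x$ consist of the non-root nodes $(y,B)$ such that $y$ is a prefix of $x$ and the next letter of $x$ lies in $B$.

**Lemma 5.** *Every expansion satisfying (6) admits a constant $c>0$ with the following properties.*

- *(i) $\bar L(\mathcal W^x)\le c$ for every $x\in[Q]^d$.*
- *(ii) Let $y$ be a word on level $i$, and let $\mathcal Y$ be its descendants on level $t\ge\max(i,1)$, counting $y$ as its own descendant. Then $L(\mathcal Y)\ge(1-\frac1{2Q})\,c\,b_t/b_i$.*

A random $\mathcal W^x$ contains each node of level $t$ with probability $1/b_t$. By (ii), a submodular surrogate must therefore give it a share of the growth at every level. By (i), its true value stays bounded. For $Q=2$ the skeleton is a binary tree. For large $Q$, most ratios $b_{t+1}/b_t$ are close to 1, and this yields the sharp constant.

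## 4. Discussions

### 4.1. Comparison to Existing Logarithmic Bounds

Submodularity of diffusion from a supersolution is classical potential theory [4, 7]. It gives the sufficient condition in Proposition 1 and covers the equal-score models of [8, 11].

For constant $\psi$, formula (4) is the expected best reward seen by a killed random walk, known as the prophet value. Integrating a $1/t$ bound against a constant bound, as we do, is the mechanism behind the prophet inequality of Hill and Kertz [9] and the revenue-ordered bounds of Berbeglia and Joret [2]. With constant $\psi$, that argument gives $1+\ln N$ for $\bar L$, but no bound better than linear in $m$. Indeed, take $Q=2$, $\lambda=0$ and only the $d$ candidates of one $\mathcal W^x$. Lemma 5 shows that the prophet value is then $\Omega(cd)$, while the true value is at most $c$.

A general $\psi$ amounts to a Doob transform of the walk [7]. The new ingredient in the upper bound is the choice (5), which removes all dependence on the graph and the scores.

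### 4.2. Submodularity in Related Models

After subtracting $L(\emptyset)$ and removing candidates with $\sigma_v\le0$, problem (2) becomes assortment optimization under Markov chain choice [3]. Désir et al. [5] give a $(1/2-\varepsilon)$-approximation for that problem. Udwani [15] treats further constraints through the pruned objective and a weaker form of submodularity. These algorithms do not use a surrogate. Theorem 4 limits approximation by submodular functions and is not a computational hardness result for (2).

Pointwise approximation between classes of set functions is studied in [1, 6]. Dobzinski et al. [6] use geometrically growing levels to separate budget-additive functions from gross substitutes by $\Omega(\log m/\log\log m)$. Our lower bound also uses levels, but it must exclude all submodular functions and be realized by an undirected diffusion.

## 5. Results on Pixel Grids

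The graph in Theorem 4 is not an image grid, and its proof uses large seed sets. A logarithmic loss occurs without either feature.

Let a box of depth $d$ be one pixel. A box of depth $t<d$ consists of two boxes of depth $t+1$, placed side by side, separated and surrounded by a frame one pixel wide. The foreground of our image consists of two separated boxes of depth 1 inside a flat background. The grey level of a frame depends only on its depth.

**Theorem 6.** *Let $d\ge2$, $N=256^{d+1}$ and $0<\lambda+z\le N^{-6}$. There are an $N$-pixel image of this form with real grey levels $h$, a constant $\beta>0$ and a guidance map $g$ with the following property. Use the four-neighbor grid with weights $e^{-\beta(h(p)-h(q))^2}$, scores $s=g$, and the foreground pixels as candidates. Then for every nonnegative submodular $\varphi$ there are sets $\mathcal S,\mathcal S'$, each of at most $3d$ candidates, such that*
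$$\varphi(\mathcal S')\le5\,\varphi(\mathcal S)\qquad\text{but}\qquad\bar L(\mathcal S')>\frac{3d}8\,\bar L(\mathcal S).$$
*In particular, $D_{3d}(\bar L)\ge3d/40$. The same holds if background pixels are also joined to one another.*

The last sentence accommodates the background connections of [12]. The guidance map is prescribed here, and we do not claim that the particular color and center priors of [12] produce it.

### 5.1. Quantitative Comparisons

The table compares the bounds. Each row concerns the worst case with the stated parameter fixed. The last three lower bounds follow by taking the largest $d$ that the parameter permits in Theorem 6.

| Parameter | Upper bound | Lower bound | Setting of the lower bound |
|---|---|---|---|
| At most $m$ candidates | $1+\ln m$ | $(1-o(1))\ln m$ | Undirected graphs |
| At most $N$ pixels | $1+\ln N$ | $\Omega(\log N)$ | Grids |
| Fidelity $\lambda\to0$, with $s=g$ | $1+\ln(1+\Delta/\lambda)$ | $\Omega(\log(1/\lambda))$ | Grids, $z\le\lambda$, $\Delta\le4+z$ |
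| Sets of at most $n$ seeds | $n$ | $\Omega(n)$ | Grids |

For the 200 superpixels used in [12], Theorem 3 gives a factor below 6.3. The lower bounds are asymptotic and say nothing about accuracy on saliency benchmarks.

## 6. Conclusions

Saliency diffusion with unequal seed scores need not be submodular. Once harmful seeds may be discarded, it is within a factor $1+\ln m$ of a monotone submodular function, and the leading constant is optimal on general undirected graphs. On grids with prescribed guidance and small parameters, a logarithmic loss remains necessary. The sharp constant on grids is open.

## Supplemental Materials

### A. Basic Facts and Proofs of Lemma 2 and Proposition 1

We use the *comparison principle*: if $w\ge0$ on $\mathcal U$ and $Aw\ge0$ outside $\mathcal U$, then $w\ge0$. Indeed, a negative minimum at $p$ would give $(Aw)(p)\le\kappa w(p)<0$. It follows that (1) has a unique solution, that this solution is nonnegative, and that supersolutions are nonnegative.

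For $v\notin\mathcal U$, let $e_v^{\mathcal U}$ equal 1 at $v$, vanish on $\mathcal U$, and be annihilated by $A$ elsewhere. By comparison, $0\le e_v^{\mathcal U}\le1$, and $e_v^{\mathcal U}$ decreases as $\mathcal U$ grows. Its maximum is at $v$, so $(Ae_v^{\mathcal U})(v)\ge0$. Uniqueness gives
$$H_{\mathcal U\cup\{v\}}x-H_{\mathcal U}x=\big(x(v)-H_{\mathcal U}x(v)\big)\,e_v^{\mathcal U}.\tag{7}$$

**Fact.** *If $\psi$ is a supersolution, then $H_{\mathcal U}\psi$ is a supersolution bounded above by $\psi$. It is pointwise monotone submodular in $\mathcal U$.*

Comparison gives $H_{\mathcal U}\psi\le\psi$. The two functions agree on $\mathcal U$, so $AH_{\mathcal U}\psi\ge A\psi\ge0$ there. Now take $x=\psi$ in (7). Both factors are nonnegative, which proves monotonicity. Both factors then decrease as $\mathcal U$ grows, which proves submodularity.

**Proof of Lemma 2.** Let $\mathcal U\subseteq\mathcal S$ maximize $L$, and put $u=H_{\mathcal U}\sigma$. Adding $v\in\mathcal S\setminus\mathcal U$ cannot increase $L$, so (7) gives $u(v)\ge\sigma_v$. Removing $v\in\mathcal U$ cannot increase $L$ either, so
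$$u=H_{\mathcal U\setminus\{v\}}\sigma+\theta\,e_v^{\mathcal U\setminus\{v\}}\qquad\text{with }\theta\ge0.$$
Hence $(Au)(v)\ge0$. Thus $u$ is a supersolution with $u\ge\sigma$ on $\mathcal S$.

By comparison, any supersolution with this property dominates $H_{\mathcal U'}\sigma$ for every $\mathcal U'\subseteq\mathcal S$. So $u$ is the least such supersolution, and $\mathcal U$ maximizes every $f(p;\cdot)$ over the subsets of $\mathcal S$. ∎

**Proof of Proposition 1.** Condition 3 says that $\psi=H_{\mathcal F}\sigma$ is a supersolution. In that case $f(\cdot;\mathcal S)=f_0+H_{\mathcal S}\psi$, and the Fact gives condition 2. Summing over $p$ gives condition 1. Under condition 1, the set $\mathcal F$ maximizes $L$, so Lemma 2 gives condition 3. ∎

### B. Proof of Theorem 3

Fix $\mu$ and a reference map $\psi$. By the Fact, $\varphi(\mathcal S)=\langle\mu,f_0+P(\cdot;\mathcal S)\rangle$ is monotone submodular and $P(\cdot;\mathcal S)$ is a supersolution. For $v\in\mathcal S$ we have $P(v;\mathcal S)\ge\rho_v\psi(v)\ge\sigma_v$. Lemma 2 therefore gives $P(\cdot;\mathcal S)\ge u_{\mathcal S}$, which is the first inequality in (3).

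On $\mathcal S_t$ we have $t\psi\le\sigma\le u_{\mathcal S}$, so comparison gives $tH_{\mathcal S_t}\psi\le u_{\mathcal S}$ everywhere. With $\gamma=\langle\mu,u_{\mathcal S}\rangle$, it follows that
$$\langle\mu,H_{\mathcal S_t}\psi\rangle\le\min\{\langle\mu,\psi\rangle,\ \gamma/t\}.\tag{8}$$
If $\gamma=0$, then $\langle\mu,P\rangle=0$ and the surrogate is exact at $\mathcal S$. We assume $\gamma>0$ in (a) and (b).

**(a)** The graph is connected, so each $e_v$ is a strictly positive supersolution. Thus (5) is a valid reference map, with $\langle\mu,\psi\rangle=m$ and $\psi(v)\ge1/\langle\mu,e_v\rangle$. For $v\in\mathcal S$, comparison gives $\sigma_v^+e_v\le u_{\mathcal S}$. Hence
$$\rho_v\le\sigma_v^+\langle\mu,e_v\rangle\le\gamma .$$
So $\mathcal S_t$ is empty for $t\ge\gamma$, and (8) yields
$$\langle\mu,P\rangle\le\int_0^\gamma\min\{m,\gamma/t\}\,dt=\gamma(1+\ln m).$$
Adding $\langle\mu,f_0\rangle\ge0$ proves (a).

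**(b)** If $g=0$, there is nothing to prove. Otherwise take $\mu=\mathbf 1$ and $\psi=u_{\mathcal F}$, so that $\rho\le1$. Put $\Gamma=\langle\mathbf 1,\psi\rangle\ge\gamma$ and $L_0=L(\emptyset)>0$. By (8) and concavity of the logarithm,
$$\varphi(\mathcal S)\le L_0+\gamma+\gamma\ln\frac\Gamma\gamma\le(L_0+\gamma)\Big(1+\ln\frac{L_0+\Gamma}{L_0+\gamma}\Big)\le\bar L(\mathcal S)\Big(1+\ln\frac{\bar L(\mathcal F)}{L_0}\Big).$$

Symmetry of the weights gives $\sum_p(Af)(p)=\kappa\sum_pf(p)$ for every $f$. In particular, $\kappa L_0=\lambda\sum_pg(p)$. For any seed set, $Af=\lambda g$ outside the seeds. On the seeds, $Af\le(\Delta+\lambda)g$, because $f\ge0$ and $s=g$. Therefore $\kappa\bar L(\mathcal F)\le(\Delta+\lambda)\sum_pg(p)$, which proves (b).

**(c)** By Lemma 2,
$$u_{\mathcal S}\le\sum_{v\in\mathcal S}u_{\{v\}}\le|\mathcal S|\,u_{\mathcal S}.$$
Take $\varphi(\mathcal S)=L(\emptyset)+\sum_{v\in\mathcal S}\langle\mathbf 1,u_{\{v\}}\rangle$. ∎

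### C. Proof of Lemma 5

We first work on the skeleton, where node $v$ receives an edge of weight $a_v/M$ to the ground. Let $A'$ be the skeleton Laplacian plus these diagonal terms. Put $\lambda'=\lambda/\tau\le1/M$. For a seed set $\mathcal S$, let $f'$ equal $g$ on $\mathcal S$ and satisfy $(A'f')(v)=\lambda'a_vg(v)$ elsewhere. Define
$$L'(\mathcal S)=\sum_v\frac{a_v}M f'(v).$$
The comparison principle applies to $A'$ too. Write $G=\max g=Q^dK^T\le m_0K^T$. We will use that all nodes on a level have the same number of parents and the same number of children.

**Step 1: subsets of $\mathcal W^x$ have small value.** Let $A^\circ$ be $A'$ with all ground edges removed except the root's, which has weight 1. This is a grounded Laplacian of a connected graph, so its inverse is nonnegative. Let $u\ge0$ solve $A^\circ u=\delta_x$, where $\delta_x$ is the indicator of the node $x$.

Summing all the equations gives $u(\text{root})=1$. Summing over the levels $t,\dots,T$ shows that the average of $u$ on level $t$ exceeds its average on level $t-1$ by $K^t$. Every level average is therefore at most $2K^T$, and $u\le2m_0K^T$.

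Let $y$ be a nonempty prefix of $x$, on level $t$. The set formed by $y$ and its descendants contains $x$. It is joined to the rest only by the edges from $y$ to its parents. Since $|\mathcal X_t|=b_t$ on this level, those edges have total weight $K^{-t}/b_t$. Summing the equations over the set gives
$$u(y)-\operatorname{avg}_{\text{parents}}u=b_tK^t=g(y).$$
Thus $u(y)\ge g(y)$.

Next let $v=(y,B)\in\mathcal W^x$ with $2\le|B|\le Q-1$. Its edges to parents weigh $K$ times as much in total as its edges to children. So
$$(K+1)u(v)=K\operatorname{avg}_{\text{parents}}u+\operatorname{avg}_{\text{children}}u\ \ge\ \operatorname{avg}_{\text{children}}u .$$
Exactly $|B|-1$ of its $|B|$ children lie in $\mathcal W^x$, and each has guidance value $g(v)K|B|/(|B|-1)$. If $u\ge\theta g$ on these children, then $u(v)\ge\theta g(v)K/(K+1)$. Induction on $|B|$ gives
$$(1+1/K)^{Q-2}u\ge g\qquad\text{on }\mathcal W^x.$$

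We also have $A'u\ge A^\circ u\ge0$. Let $f_0'\ge0$ be the skeleton solution without seeds. For every $\mathcal U\subseteq\mathcal W^x$, comparison bounds the solution with seeds $\mathcal U$ by $f_0'+(1+1/K)^{Q-2}u$. Moreover,
$$L'(\emptyset)=\lambda'\sum_va_vg(v)\le\frac{N-M}M\,m_0K^T,\qquad \sum_v\frac{a_v}Mu(v)\le1+\frac{N-M}M\,2m_0K^T.$$
By (6), we conclude that
$$L'(\mathcal U)\le(1+1/K)^{Q-1}\qquad\text{for all }\mathcal U\subseteq\mathcal W^x.\tag{9}$$

**Step 2: descendant sets have large value.** Let $w$ equal 1 on $\mathcal Y$ and be annihilated by $A'$ elsewhere. Then $C=\sum_v(a_v/M)w(v)$ is the effective conductance from $\mathcal Y$ to the ground. Comparison gives $L'(\mathcal Y)\ge b_tK^tC$. By Thomson's principle [13, Chapter 2], $1/C$ is at most the energy $\sum_e\text{flow}(e)^2/\text{weight}(e)$ of any unit flow from $\mathcal Y$ to the ground.

For $1\le\ell\le t$, spread one unit equally over those edges between levels $\ell$ and $\ell-1$ that lie on a descending path from the root to $\mathcal Y$. Within this subgraph, nodes on the same level again have equally many parents and equally many children, so flow is conserved. Send the unit from the root to the ground.

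The edges used between levels $\ell$ and $\ell-1$ form a fraction $1/b_{\min(\ell,i)}$ of all edges between these levels. The energy is therefore
$$1+\sum_{\ell=1}^tb_{\min(\ell,i)}K^\ell\le\frac{b_iK^t}{1-1/K}.$$
Hence
$$L'(\mathcal Y)\ge(1-1/K)\,b_t/b_i.\tag{10}$$

**Step 3: passing to the expansion.** Fix a seed set $\mathcal S$ of non-root representatives. Extend $f'$ to be constant on regions. Comparison gives $0\le f'\le G$.

Write $A=A_{\rm in}+\tau A_{\rm out}$. Here $A_{\rm in}$ is the Laplacian of the edges inside regions. The operator $A_{\rm out}$ is the Laplacian of the remaining edges, with weights divided by $\tau$, plus $1/M$ times the identity. Weighted degrees in the skeleton are at most 1, so $\|A_{\rm out}\|_{\infty\to\infty}\le3$.

Put $r=A_{\rm out}f'-\lambda'g$. Then $|r|\le2G$. The skeleton equation says that $r$ sums to zero over each region without a seed.

In each region, let $\xi$ vanish at the representative and solve $A_{\rm in}\xi=-r$ at the other vertices. In a region without a seed, the equation also holds at the representative, since both sides sum to zero. The entries of the inverse of a grounded Laplacian are nonnegative and bounded by effective resistances. In a connected unit-weight region these are at most $N$, so $|\xi|\le2GN^2$.

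The function $f'+\tau\xi$ has the prescribed seed values. Since $A_{\rm in}f'=0$, outside the seeds it satisfies
$$A(f'+\tau\xi)-\lambda g=\tau^2A_{\rm out}\xi .$$
Comparing with constants, for which $A\mathbf 1=(\tau/M)\mathbf 1$, gives $|f-f'-\tau\xi|\le6\tau GN^2M$. Hence $|f-f'|\le8\tau GN^2M$. Condition (6) implies $8G\le N$, $K\le N$ and $\tau\le N^{-5}$. Therefore
$$|L(\mathcal S)/M-L'(\mathcal S)|\le8\tau GN^3\le1/N\le1/K.\tag{11}$$

Take $c=M(1+1/K)^Q$. Equations (9) and (11) give (i). Equations (10) and (11) give $L(\mathcal Y)\ge M(1-2/K)b_t/b_i$. This proves (ii), because
$$(1-2/K)(1+1/K)^{-Q}\ge1-\frac{Q+2}K\ge1-\frac1{2Q}.\qquad∎$$

### D. Proof of Theorem 4

Expand each non-root node to a single vertex, and the root to a path on $M=3m_0^2K^{T+1}$ vertices. The candidates are the $m_0$ non-root nodes. Then (6) holds, and $N$ is polynomial in $m_0$ for fixed $Q$. Put $\eta=1-1/(2Q)$.

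Let $\varphi$ be submodular with $\bar L\le\varphi\le D\bar L$. Define
$$\Phi_0=\varphi(\emptyset)\ge0,\qquad\Phi_t=\varphi(\mathcal X_1\cup\dots\cup\mathcal X_t).$$
Lemma 5(ii), applied at the root, gives $\Phi_t\ge L(\mathcal X_t)\ge\eta cb_t$ for $t\ge1$.

List the candidates level by level. Let $\pi(v)$ be the gain in $\varphi$ from adding $v$ to all earlier candidates. Then $\sum_{v\in\mathcal X_t}\pi(v)=\Phi_t-\Phi_{t-1}$. By submodularity, every set $\mathcal W$ satisfies
$$\varphi(\mathcal W)\ge\Phi_0+\sum_{v\in\mathcal W}\pi(v).$$

Choose $x$ uniformly from $[Q]^d$. A node of level $t$ lies in $\mathcal W^x$ with probability $1/b_t$. Using Lemma 5(i) and summing by parts,
$$\begin{aligned}
Dc\ \ge\ \mathbb E\,\varphi(\mathcal W^x)&\ge\Phi_0+\sum_{t=1}^T\frac{\Phi_t-\Phi_{t-1}}{b_t}\\
&=\Phi_0\Big(1-\frac1{b_1}\Big)+\sum_{t=1}^{T-1}\Phi_t\Big(\frac1{b_t}-\frac1{b_{t+1}}\Big)+\frac{\Phi_T}{b_T}\\
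&\ge\eta c\Big[1+\sum_{t=1}^{T-1}\Big(1-\frac{b_t}{b_{t+1}}\Big)\Big]\ \ge\ \eta c\sum_{t=0}^{T-1}\Big(1-\frac{b_t}{b_{t+1}}\Big).
\end{aligned}$$
The step from $|B|=a$ to $|B|=a-1$ contributes $1/a$ to the last sum. Each $a\in\{2,\dots,Q\}$ occurs $d$ times, which proves the first claim.

For large $m$, take $Q=\lfloor\sqrt{\ln m}\rfloor$ and the largest $d$ with $2^QQ^d\le m$. Then $d\ge(\ln m-2Q)/\ln Q$ and $\sum_{a=2}^Q1/a\ge\ln Q-1$. Thus
$$D\ge\Big(1-\frac1{2Q}\Big)\Big(1-\frac1{\ln Q}\Big)(\ln m-2Q)=\Big(1-O\Big(\frac1{\ln\ln m}\Big)\Big)\ln m .$$
The upper bound is Theorem 3(a). ∎

### E. Proof of Theorem 6

**The image is an expansion.** Take $Q=2$. Then $K=16$, $T=d$, $b_t=2^t$, and the skeleton is a binary tree with $m_0\le2^{d+1}$.

A box of depth 1 has height $2d-1$ and width $2^{d+1}-3$. Place two of them in a square image of side $16^{d+1}$, touching neither each other nor the border. The background, the frames and the innermost pixels are connected regions whose adjacency graph is the skeleton.

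The foreground has at most $8\cdot4^d$ pixels, so
$$3(N-M)m_0K^{T+1}\le768\cdot128^d.$$
Since $d\ge2$, we have $M\ge1024\cdot128^d-8\cdot4^d$. Hence (6) holds.

Each region of depth $t$ meets its parent in the same number $n_t$ of grid edges. Each such edge needs weight $\omega_t=\tau K^{-t}/(2^tn_t)<1$. Give depth $t$ the grey level
$$h_t=\sum_{i=1}^t\sqrt{\ln(1/\omega_i)/\beta},$$
where the background has depth 0. For large $\beta$ these levels lie in $[0,1]$. The Gaussian weights are then 1 inside regions and $\omega_t$ between depths $t-1$ and $t$. Extra background edges have weight 1 and lie inside the root region. So Lemma 5 applies with or without them.

**The two seed sets.** For a node $y$, let $\mathcal P(y)$ be the path from the root to $y$, with the root omitted. Choose $\mathcal S$ among these paths to maximize $\varphi$, and put $\varphi^*=\varphi(\mathcal S)$. Every such path lies in some $\mathcal W^x$, so $\bar L(\mathcal S)\le c$. Let $\alpha_t\in[0,\varphi^*]$ be the average of $\varphi(\mathcal P(y))$ over level $t$.

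Put $j=\lfloor\log_2d\rfloor$. For $y$ on a level $t\le d-j$, let $\mathcal D(y)$ be its descendants on levels $t+1,\dots,t+j$. Add these to $\mathcal P(y)$ level by level. By submodularity, the gain of each $v$ is at most $\varphi(\mathcal P(v))-\varphi(\mathcal P(\text{parent of }v))$. Averaging over level $t$ gives
$$\operatorname{avg}_{y\in\mathcal X_t}\varphi\big(\mathcal P(y)\cup\mathcal D(y)\big)\le\varphi^*+\sum_{i=1}^j2^i(\alpha_{t+i}-\alpha_{t+i-1}).$$
Summed over $t=0,\dots,d-j$, the last terms telescope to
$$\sum_{i=1}^j2^i(\alpha_{d-j+i}-\alpha_{i-1})\le2^{j+1}\varphi^*\le2d\,\varphi^*.$$
There are $d-j+1\ge d/2$ values of $t$. Hence some $\mathcal S'=\mathcal P(y)\cup\mathcal D(y)$ satisfies $\varphi(\mathcal S')\le5\varphi^*$.

This set has at most $d+2^{j+1}\le3d$ elements. It contains all descendants of $y$ lying $j$ levels below it, so Lemma 5(ii) gives
$$\bar L(\mathcal S')\ge\tfrac34\,c\,2^j>\tfrac38\,cd\ge\tfrac{3d}8\,\bar L(\mathcal S).$$

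Finally, suppose that $\bar L\le\varphi\le D\bar L$ on all sets of size at most $3d$. The argument above used nonnegativity of $\varphi$ only on paths, so it applies to this $\varphi$. Then
$$\tfrac38\,cd<\bar L(\mathcal S')\le\varphi(\mathcal S')\le5\varphi(\mathcal S)\le5Dc,$$
and $D\ge3d/40$. ∎
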